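# Sharp Thresholds for Bayesian Updating of Q-Exponential Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) with a $q$-exponential ($q$-ED) surrogate keeps the location and scale of a Gaussian process (GP) and gives the predictive the same heavy-tailed shape in every round. We ask whether any experiment, with any likelihood, can turn a $q$-ED prior into a $q$-ED posterior. For $0<q<2$ in dimension $n$, the answer changes at $q=2n/(n+2)$. Above this value, every such experiment with finite expected inverse posterior volume is uninformative, even if location, scale and shape all depend on the data. Both the threshold and the moment exponent are sharp. If the posterior scale is prescribed, as in a GP, an informative experiment exists exactly when $q\le\min\{1,2n/(n+2)\}$ and the scale matrix shrinks by a scalar factor. In particular, for Gaussian $N$ and $p>1$, the signed power $\operatorname{sgn}(N)|N|^p$ is self-decomposable exactly when $p\ge3$. For BO with $2/3<q<2$, a fixed linear combination of $q$-expected improvements falls whatever is observed. For $q\le2/3$, we identify all kernels for which the surrogate can be exact.

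## 1. Introduction

Bayesian optimization (BO) chooses where to evaluate an unknown function $f$ by consulting a predictive law for each value $f(x)$. To cope with outliers, Suwandi, Lin, Yin and Zoubir [1] use the law of $\mu_t(x)+\sigma_t(x)Z$, where $\mu_t$ and $\sigma_t$ come from a Gaussian process (GP) and $Z$ has a $q$-exponential ($q$-ED) distribution. They motivate this by generalized Bayesian updating, derive an upper confidence bound and an expected improvement ($q$-EI), and recommend $q=1.5$. If these predictives are read as conditional probabilities, each must be the average of its possible successors. We ask for which $q$ this is possible.

Three lines of work bear on the question. The first builds tractable heavy-tailed models. Student-$t$ processes update exactly, by changing their degrees of freedom and rescaling with the data [3]. Li, O'Connor and Lan [2] use the multivariate $q$-ED density as a prior and state a posterior formula of GP form. The second studies coherence of predictions [4], including when loss-based updates represent beliefs [5] and how to measure the incoherence of a given model [6]. The third studies self-decomposable laws [7]. The closest result we know is that of Dytso et al. [8]: the univariate density proportional to $e^{-|z|^q/2}$ is self-decomposable exactly for $q\in(0,1]\cup\{2\}$. The main tools in this line are due to Bondesson [9] and to Bosch and Simon [10].

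Two issues remain. The $q$-ED density has a pole at its center, and to our knowledge its range of self-decomposability has not been determined. Moreover, self-decomposability concerns deterministic scales, whereas [1] refits the scale from data and proposes learning $q$ as well. We resolve both issues in every dimension:

- With data-dependent location, scale and shape, an informative update with finite expected inverse volume exists exactly when $q\le 2n/(n+2)$ (§3.2).
- With a prescribed scale matrix, we classify all possible updates. Each leaves the mean unchanged with an explicit positive probability (§3.3).
- For the surrogate of [1], we prove a calibration gap in every environment when $2/3<q<2$, and we characterize the kernels and shapes for which it can be exact (§4).

Section 2 collects the tools, Section 3 proves the thresholds, Section 4 applies them to BO, and Section 5 concludes.

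## 2. Background

### 2.1. Bayesian Optimization (BO)

Let $k$ be a kernel on a finite set $\mathcal X$ with $k(x,x)=1$, and let $\sigma_\varepsilon^2>0$. Given $\mathcal D_t=((x_i,y_i))_{i\le t}$, write $K_t=[k(x_i,x_j)]$ and $k_t(x)=[k(x_i,x)]$. The GP formulas are

$$\mu_t(x)=k_t(x)^\top(K_t+\sigma_\varepsilon^2I)^{-1}y,\qquad \sigma_t^2(x)=1-k_t(x)^\top(K_t+\sigma_\varepsilon^2I)^{-1}k_t(x).$$

They satisfy $\sigma_\varepsilon^2/(\sigma_\varepsilon^2+t)\le\sigma_t^2(x)\le1$.

### 2.2. The $q$-Exponential Family ($q$-ED)

Throughout, $0<q<2$ and

$$\alpha=\frac q2,\qquad a=\frac{nq}4,\qquad b=\frac n2-a,\qquad q_n=\frac{2n}{n+2}.$$

Thus $a,b>0$, and $q\le q_n$ is equivalent to $b\ge\alpha$.

The law $q\text{-ED}_n(m,K)$ is that of $m+K^{1/2}\mathbf z$, where $\mathbf z\in\mathbb R^n$ has density

$$p(v)=C_0|v|^{-2b}e^{-|v|^q/2},\qquad C_0=\tfrac q2(2\pi)^{-n/2}. \tag{1}$$

Here $|\mathbf z|^q\sim\chi_n^2$, and the direction of $\mathbf z$ is uniform and independent of its length. The same formula at $q=2$ gives the Gaussian. For $n=1$ we write $Z$ for $\mathbf z$, so that $Z\overset d=\operatorname{sgn}(N)|N|^{2/q}$ with $N$ standard Gaussian.

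Let $G_\theta$ be a gamma variable with shape $\theta$ and unit scale, and let $\psi$ be the positive stable density with Laplace transform $e^{-r^\alpha}$. Variables in an identity in law are independent unless stated otherwise. It is known that (1) is a Gaussian scale mixture [2], and we need the mixing law.

**Proposition 1 (Mixing law).** *We have $\mathbf z\overset d=\kappa\sqrt V\,\mathbf N$, where $\kappa=2^{1/q-1/2}$, $\mathbf N\sim\mathcal N(0,I)$, and $V$ has density proportional to $v^{a-1}J(v)$, with*

$$J(v)=\int_0^\infty x^{b-1}H(v+x)\,dx,\qquad H(v)=v^{-1-b}\psi(1/v). \tag{2}$$

*Moreover,*

$$G_{n/2}V\overset d=G_{n/2}^{1/\alpha},\qquad \mathrm E V^s=\frac{\Gamma(n/2+s/\alpha)}{\Gamma(n/2+s)}\quad(s>-a). \tag{3}$$

*Proof.* The function $g(t)=\Gamma(b)^{-1}\int_0^t(t-\tau)^{b-1}\psi(\tau)\,d\tau$ has Laplace transform $r^{-b}e^{-r^\alpha}$. Hence

$$|u|^{-2b}e^{-|u|^q}=\int_0^\infty v^{-n/2}e^{-|u|^2/v}\;v^{n/2-2}g(1/v)\,dv .$$

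So $2^{-1/q}\mathbf z\overset d=\sqrt{V/2}\,\mathbf N$, where $V$ has density proportional to $v^{n/2-2}g(1/v)$. Substituting $\tau=1/(v+x)$ gives $g(1/v)=v^{1-b}J(v)/\Gamma(b)$. Comparing squared norms gives (3). ∎

### 2.3. Gamma Convolutions and Wright Functions

A random vector $Y$ is *self-decomposable* if for every $c\in(0,1)$ there is an $X$ with $Y\overset d=X+cY$. A variable $Y\ge0$ is a *generalized gamma convolution* (GGC) if

$$\mathrm Ee^{-\lambda Y}=\exp\Bigl\{-d\lambda-\int\log(1+\lambda x)\,\tau(dx)\Bigr\} \tag{4}$$

for some $d\ge0$ and some measure $\tau$ on $(0,\infty)$. A positive function $h$ is *hyperbolically completely monotone* (HCM) if, for every $u>0$, $h(uv)h(u/v)$ is completely monotone in $v+1/v$.

**Proposition 2 (Bondesson [9, Chs. 3 and 5]).** *A positive function $h$ is HCM if and only if $P_h(x)=-xh'(x)/h(x)$ extends analytically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}P_h\ge0$ on the upper half-plane. A variable with an HCM density is a GGC. A GGC is self-decomposable, with $X\ge0$.*

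The criterion is Bondesson's canonical representation written in Nevanlinna form. It shows that HCM is preserved by $x\mapsto1/x$ and by multiplication by powers of $x$. If also $P_h\ge0$ on $(0,\infty)$, then $P_h$ is a complete Bernstein function [12, Thm. 6.2]. Integrating its representation gives

$$h(x)=h(1)\exp\Bigl\{-d(x-1)-\int_{[0,\infty)}\log\frac{x+t}{1+t}\,\Pi(dt)\Bigr\}, \tag{5}$$

where $d\ge0$ and $\int(1+t)^{-1}\Pi(dt)<\infty$.

**Proposition 3 (Bosch and Simon [10]).** *The density $\psi$ is HCM for $\alpha\le1/2$.*

**Proposition 4 (Wright [13]; see [14, Thm. 1]).** *Let $1/2<\alpha<1$, $\varrho=2-1/\alpha$, and*

$$\Psi(x)=\sum_{j\ge0}\frac{\Gamma(n/2+j/\alpha)}{\Gamma(n/2+j)}\frac{x^j}{j!}.$$

*There are $A_0,A_1>0$ such that, as $x\to\infty$ along a ray with $|\arg x|\le\pi\varrho/2$,*

$$\Psi(x)=A_0\exp(A_1x^{1/\varrho})(1+o(1))+O(|x|^{-a}).$$

*Along every other ray, $\Psi(x)\sim\alpha\,\Gamma(a)\Gamma(b)^{-1}(-x)^{-a}$.*

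In the first case $|\exp(A_1x^{1/\varrho})|\ge1$. Consequently, the zeros of $\Psi$ on any one ray form a bounded set.

## 3. Bayesian Updating of $q$-ED Laws

In §3.1 we derive the constraints that the tail and the pole of (1) place on an experiment. We then treat data-dependent scales in §3.2 and prescribed scales in §3.3.

### 3.1. The $q$-ED Update

**Definition 1 (Update).** Let $\mathbf u\sim q\text{-ED}_n(m,K)$ with $K\succ0$. An *update* is a $\sigma$-field $\mathcal G$, on any probability space carrying $\mathbf u$, such that

$$\mathbf u\mid\mathcal G\sim q'\text{-ED}_n(m',K')$$

for $\mathcal G$-measurable $q'\in(0,2]$, $m'$ and $K'\succ0$. Its *volume ratio* is $S=(\det K'/\det K)^{1/2}$. It is *trivial* if $(q',m',K')=(q,m,K)$ almost surely.

The $\sigma$-field represents the data, and no likelihood is imposed. In proofs we normalize $m=0$ and $K=I$, and write $A=(K')^{1/2}$. Then $S=\det A$ and $\mathbf u=m'+A\mathbf z'$, where $\mathbf z'\mid\mathcal G\sim q'\text{-ED}_n(0,I)$.

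Let $B$ be the unit ball. Define the measure $\nu(dv)=C_0|v|^{-2b}dv$ and the event $\mathcal E=\{q'=q,\ m'=0\}$.

**Lemma 5 (Conservation of the pole).** *In every update, almost surely $q'\ge q$, and $\|A\|\le1$ on $\{q'=q\}$. If $\mathrm E[1/S]<\infty$, then every bounded Borel set $F$ satisfies*

$$\nu(F)=\mathrm E\bigl[\nu(A^{-1}F)\,\mathbf 1_{\mathcal E}\bigr]. \tag{6}$$

*Proof.* We have $\log\Pr(|\mathbf u|>r)\sim-r^q/2$ as $r\to\infty$. The direction of $\mathbf z'$ charges every spherical cap, so

$$\log\Pr(|\mathbf u|>r\mid\mathcal G)\sim-\tfrac12(r/\|A\|)^{q'}.$$

The ratio of the conditional to the unconditional probability has mean one. It tends to infinity on $\{q'<q\}\cup\{q'=q,\|A\|>1\}$, so this event is null by Fatou's lemma.

Since $\nu(\epsilon F)=\epsilon^{2a}\nu(F)$, it suffices to prove (6) for $F\subset B$. As $\epsilon\to0$, we have $\epsilon^{-2a}\Pr(\mathbf u\in\epsilon F)\to\nu(F)$. The conditional probability is $O(\epsilon^n)$ if $m'\ne0$, and is $O(\epsilon^{nq'/2})$ if $m'=0$. Because $2a=nq/2<n$,

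$$\epsilon^{-2a}\Pr(\mathbf u\in\epsilon F\mid\mathcal G)\to\nu(A^{-1}F)\mathbf 1_{\mathcal E}\quad\text{almost surely.}$$

The set $A^{-1}(\epsilon B-m')$ has the volume of a ball of radius $r=\epsilon S^{-1/n}$. The density of $\mathbf z'$ is radially decreasing and $q'\ge q$, so

$$\Pr(\mathbf u\in\epsilon F\mid\mathcal G)\le\Pr(|\mathbf z'|\le r\mid\mathcal G)\le Cr^{nq/2}=C\epsilon^{2a}S^{-\alpha},$$

with $C$ depending only on $n$. As $\alpha<1$, dominated convergence gives (6). ∎

Thus the outcomes that leave the mean exactly in place must reproduce the whole pole.

Our constructions use the mixing variable. Suppose that

$$V\overset d=X+WV, \tag{7}$$

where $X\ge0$ and $W>0$ may depend on each other but are independent of $V$. Then $\kappa\sqrt X\,\mathbf N'+\sqrt W\,\kappa\sqrt V\,\mathbf N\overset d=\mathbf z$, where $\mathbf N'$ is another standard Gaussian vector. Revealing $(X,W,\mathbf N')$ is therefore an update with $q'=q$, $K'=WK$ and $S=W^{n/2}$.

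### 3.2. Data-Dependent Scale

The next lemma is the classical link between GGCs and Dirichlet means [15], in the stick-breaking form of [16]. We include its short proof.

**Lemma 6 (Stick breaking).** *If $G_\theta V$ is a GGC, then (7) holds with $W\sim\mathrm{Beta}(\theta,1)$.*

*Proof.* The Laplace transform of $G_\theta V$ is $\Phi(\lambda)=\mathrm E(1+\lambda V)^{-\theta}\ge(1+\lambda\mathrm EV)^{-\theta}$. Letting $\lambda\to\infty$ in (4) shows that $d=0$ and that $\tau$ has mass at most $\theta$. Add an atom at zero to make the mass $\theta$, and let $\xi\sim\tau/\theta$. Then

$$\mathrm E(1+\lambda V)^{-\theta-1}=\Phi(\lambda)+\frac\lambda\theta\Phi'(\lambda)=\Phi(\lambda)\,\mathrm E(1+\lambda\xi)^{-1}.$$

Hence $G_{\theta+1}V\overset d=G_\theta V+G_1\xi\overset d=G_{\theta+1}\bigl(WV+(1-W)\xi\bigr)$. The characteristic function of $\log G_{\theta+1}$ has no zeros, so the gamma factor cancels. ∎

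By (3), $G_{n/2}V$ has density proportional to $x^{a-1}e^{-x^\alpha}$, which is HCM. However, $\mathrm E[1/S]=\mathrm EW^{-n/2}$ is finite only for $\theta>n/2$. We therefore need to increase $\theta$ slightly.

**Lemma 7 (Passing the critical order).** *If $b\ge\alpha$, then $G_{n/2+\delta}V$ has an HCM density for all sufficiently small $\delta>0$.*

*Proof.* **The density.** For $\beta\ge0$ and $0<\delta<1$, define the positive function

$$F_\beta(x)=\frac{x^{\beta+\delta}}{\Gamma(1-\delta)}\int_x^\infty(v-x)^{-\delta}\Bigl(-\frac{d}{dv}\bigl[v^{-\beta}e^{-v^\alpha}\bigr]\Bigr)dv.$$

A beta integral and an integration by parts give

$$\int_0^\infty x^{w-1}F_\beta(x)\,dx=\frac{\Gamma(w+\beta+\delta)\,\Gamma(w/\alpha)}{\alpha\,\Gamma(w+\beta)},\qquad w>0. \tag{8}$$

Comparison with (3) at $w=a+s$ shows that $G_{n/2+\delta}V$ has density proportional to $x^{a-1}F_b(x)$. Since $b-\alpha\ge0$, (8) also gives $F_b(x)=\int_x^\infty\alpha v^{\alpha-1}F_{b-\alpha}(v)\,dv$, because the two sides have the same Mellin transform.

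Put $y=x^\alpha$ and $\omega(s)=(1+s)^{1/\alpha}-1$. Substituting $v=x(1+s)^{1/\alpha}$ gives $F_\beta(x)=e^{-y}h_\beta(y)/\Gamma(1-\delta)$, where

$$h_\beta(y)=\int_0^\infty\omega(s)^{-\delta}\Bigl(-\frac d{ds}\bigl[(1+s)^{-\beta/\alpha}e^{-ys}\bigr]\Bigr)ds.$$

Therefore

$$P_{F_b}(x)=\alpha x^\alpha R(x),\qquad R(x)=\frac{h_{b-\alpha}(x^\alpha)}{h_b(x^\alpha)}. \tag{9}$$

**A uniform estimate.** Constants below depend only on $\alpha$ and $\beta$. For $|\arg s|<\pi\alpha$, write

$$\omega(s)=\frac s\alpha\int_0^1(1+rs)^{1/\alpha-1}dr.$$

The integrand lies in a cone of opening at most $\pi(1-\alpha)$, and $|1+rs|\asymp1+r|s|$. Thus $\omega$ has no zeros in this sector, $|\arg\omega|\le\pi$, and $|\omega(s)|\asymp|s|(1+|s|)^{1/\alpha-1}$.

Rotating the path continues $h_\beta$ analytically to $y=|y|e^{i\varphi}$ with $|\varphi|<\pi\alpha$:

$$h_\beta(y)=\int_0^\infty\omega(te^{-i\varphi})^{-\delta}\Lambda(dt),\qquad \Lambda(dt)=-d\bigl[(1+te^{-i\varphi})^{-\beta/\alpha}e^{-|y|t}\bigr].$$

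The complex measure $\Lambda$ has total mass one. There are two cases.

- If $\beta=0$ or $|y|\ge1$, then $|\Lambda|(dt)\le C|y|e^{-|y|t}dt$. Set $t_0=1/|y|$.
- Otherwise $|y|e^{-|y|t}\le(1+t)^{-1}$, so $|\Lambda|(dt)\le C(1+t)^{-1-\beta/\alpha}dt$. Set $t_0=1$.

In both cases, $\int e^{\eta|\log(t/t_0)|}|\Lambda|(dt)\le C$ for some fixed $\eta>0$. The function $\ell(t)=\log\omega(te^{-i\varphi})-\log\omega(t_0)$ satisfies $|\ell(t)|\le C+\alpha^{-1}|\log(t/t_0)|$. Using $|e^{-\delta\ell}-1|\le\delta|\ell|e^{\delta|\ell|}$, we obtain

$$h_\beta(y)=\omega(t_0)^{-\delta}\bigl(1+O(\delta)\bigr)\qquad\text{as }\delta\to0,$$

uniformly on $|\arg y|<\pi\alpha$. The prefactor is positive.

**The argument of $P_{F_b}$.** Apply this estimate with $\beta=b$ and $\beta=b-\alpha$. For small $\delta$, the function $R$ is analytic and zero-free on $\mathbb C\setminus(-\infty,0]$, with $|\arg R|\le\pi\epsilon$ for $\epsilon=\frac12\min\{\alpha,1-\alpha\}$.

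The bounded harmonic function $\arg R$ vanishes on $(0,\infty)$. The maximum principle on the upper half-plane gives $|\arg R(x)|\le\epsilon\arg x$. By (9), $0<\arg P_{F_b}(x)<\pi$ there, and Proposition 2 applies. ∎

**Theorem 8 (Threshold for learning).** *Let $0<q<2$ and $n\ge1$.*

1. *If $q>q_n$, every update with $\mathrm E[1/S]<\infty$ is trivial.*
2. *If $q\le q_n$, there is a nontrivial update with $q'=q$ and $\mathrm E[1/S]<\infty$.*
3. *For every $q$, there is an update with $q'=q$ and $S$ uniform on $(0,1)$. Hence part 1 fails if we assume only that $\mathrm E[S^{-r}]<\infty$ for all $r<1$.*

*Proof.* For part 1, write $p(v)=C_0|v|^{-2b}-e(v)$, where

$$e(v)=C_0|v|^{-2b}\bigl(1-e^{-|v|^q/2}\bigr)\ge0.$$

The condition $q>q_n$ means $q>2b$. Thus $e(v)$ is bounded and tends to zero as $v\to0$.

We have $\Pr(|\mathbf u|\le\epsilon)\le\nu(\epsilon B)$, while (6) gives

$$\Pr(|\mathbf u|\le\epsilon,\ \mathcal E)=\nu(\epsilon B)-\mathrm E\Bigl[\mathbf 1_{\mathcal E}\int_{\epsilon A^{-1}B}e(v)\,dv\Bigr].$$

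Subtracting and applying dominated convergence,

$$\epsilon^{-n}\Pr(|\mathbf u|\le\epsilon,\ \mathcal E^c)\le\mathrm E\Bigl[\frac1S\int_Be(\epsilon A^{-1}v)\,dv\Bigr]\longrightarrow0.$$

Every posterior density is bounded away from zero near the origin, so $\liminf_{\epsilon\to0}\epsilon^{-n}\Pr(|\mathbf u|\le\epsilon\mid\mathcal G)>0$ almost surely. Fatou's lemma forces $\Pr(\mathcal E^c)=0$.

Now $\mathbf u=A\mathbf z'$ with $q'=q$, and comparing covariances gives $\mathrm E[A^2]=I$. Lemma 5 gives $A^2\preceq I$, so $A=I$ almost surely.

For part 2, combine Lemmas 6 and 7 with $\theta=n/2+\delta$. The resulting update has $\mathrm E[1/S]=\theta/\delta$. For part 3, apply Lemma 6 with $\theta=n/2$, which makes $S=W^{n/2}$ uniform. ∎

### 3.3. Prescribed Scale

For a fixed kernel and design, the GP scale does not depend on the observed values. To obtain a deterministic $W$ in (7), we show that $V$ itself is a GGC.

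**Lemma 9 (The mixing law is HCM).** *If $\alpha\le1/2$ and $b\ge\alpha$, then $V$ has an HCM density.*

The condition $b\ge\alpha$ also appears in the work of Ferreira and Simon [11] on multiplicative strong unimodality of Wright functions, a weaker property than HCM. Our proof applies Bondesson's hyperbolic substitution [9] to Proposition 3.

*Proof.* The function $H$ in (2) is HCM, so $P_H$ is nondecreasing on $(0,\infty)$. Since $\psi(t)\sim Ct^{-1-\alpha}$ at infinity, $H(v)\sim Cv^{\alpha-b}$ at zero. Hence $P_H(0+)=b-\alpha\ge0$, and $H$ has the form (5).

Substituting $(x_1,x_2)=(rs,r/s)$ in the double integral gives

$$J(uv)J(u/v)=2\int_0^\infty r^{2b-1}\int_0^\infty H(uv+rs)\,H(u/v+r/s)\,\frac{ds}s\,dr.$$

Put $w_1=v+1/v$, $w_2=s+1/s$ and $w_3=v/s+s/v$. The two arguments of $H$ add up to $uw_1+rw_2$, and

$$(uv+rs+t)(u/v+r/s+t)=u^2+r^2+t^2+utw_1+rtw_2+urw_3.$$

By (5), for fixed $u$ and $r$ the product of the two $H$ factors is jointly completely monotone in $(w_1,w_2,w_3)$. It is therefore a positive mixture of functions $e^{-\lambda_1w_1-\lambda_2w_2-\lambda_3w_3}$ with $\lambda_i\ge0$. Finiteness of $J$ excludes mass at $\lambda_2=\lambda_3=0$ for almost every $r$. Rescaling $s$ by $\lambda_2+\lambda_3/v$ gives

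$$\int_0^\infty e^{-\lambda_2w_2-\lambda_3w_3}\frac{ds}s=\int_0^\infty\exp\Bigl\{-s-\frac{\lambda_2^2+\lambda_3^2+\lambda_2\lambda_3w_1}{s}\Bigr\}\frac{ds}s.$$

This is completely monotone in $w_1$. So $J$ is HCM, and so is $v^{a-1}J(v)$. ∎

**Theorem 10 (All prescribed-scale updates).** *Let $0<q<2$, and fix positive definite matrices $K'\ne K$. An update from $q\text{-ED}_n(m,K)$ with $q'=q$ and posterior scale matrix $K'$ exists if and only if*

$$q\le\min\{1,q_n\}\qquad\text{and}\qquad K'=c^2K\ \text{ for some }c\in(0,1).$$

*In every such update,*

$$\Pr(m'=m)=c^{nq/2}. \tag{10}$$

*Proof.* Sufficiency follows from Lemma 9, Proposition 2, and (7) with $W=c^2$.

For necessity, Theorem 8 gives $q\le q_n$. Comparing densities in (6) gives

$$|v|^{-2b}=\Pr(m'=0)\,S^{-1}|A^{-1}v|^{-2b}\qquad(v\ne0).$$

Since $b>0$, this forces $A=cI$ and (10). Then $c<1$, because $K'\ne K$.

It remains to exclude $q>1$. In that case the tail of (1) makes $L(\zeta)=\mathrm Ee^{\zeta u_1}$ an entire function of finite order. By Proposition 1, $L(\zeta)=\Psi(\kappa^2\zeta^2/2)$. Since $m'$ and $\mathbf z'$ are independent,

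$$L(\zeta)=\mathrm E[e^{\zeta m_1'}]\,L(c\zeta). \tag{11}$$

This holds first for real $\zeta$. It follows that $\mathrm Ee^{\zeta m_1'}$ is entire, and so (11) holds on $\mathbb C$.

If $L$ had no zero, it would be the exponential of a polynomial by Hadamard's theorem. Marcinkiewicz's theorem [17] would then make $u_1$ Gaussian, which is impossible because $V$ is nondegenerate. So $L(\zeta_0)=0$ for some $\zeta_0\neq0$. By (11), $L(c^{-j}\zeta_0)=0$ for all $j\ge0$. Thus $\Psi$ has an unbounded set of zeros on one ray, contradicting Proposition 4. ∎

Table 1 collects the two thresholds. They separate when $n\ge3$.

**Table 1.** Existence of nontrivial updates.

| Shape | Prescribed $K'=c^2K$, $q'=q$ | $\mathrm E[1/S]<\infty$ | $S$ uniform |
|---|---|---|---|
| $q\le\min\{1,q_n\}$ | every $c\in(0,1)$ | yes | yes |
| $1<q\le q_n$ | none | yes | yes |
| $q_n<q<2$ | none | no | yes |

**Corollary 11 (Signed Gaussian powers).** *For $p>1$, the variable $Y=\operatorname{sgn}(N)|N|^p$ is self-decomposable if and only if $p\ge3$. If $1<p<3$, no decomposition $Y\overset d=X+cY$ exists for any $c\in(0,1)$.*

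This is Theorem 10 with $n=1$ and $q=2/p$. At the endpoint, the triplication formula applied to (3) gives $N^3\overset d=\sqrt{108\,G_{1/6}G_{5/6}}\,N$. That case therefore also follows from the classical fact that products of gamma variables are GGCs [9].

**Remark 1 (The $q$-exponential process).** Theorem 3.5 of [2] states a $q$-ED posterior with the GP location and scale. At a test point whose scale strictly decreases, that location is a nonzero linear function of data with a density, so it has no atom. By (10), the formula cannot be an exact conditional law there for any $0<q<2$.

**Remark 2 (Removing the pole).** A fixed shape admits every prescribed shrinkage factor exactly when it is self-decomposable. Such a law is infinitely divisible. If its tails are at most $e^{-t^q/2}$ with $q>1$, it must be Gaussian or degenerate [7, Thm. 26.1]. So for $1<q<2$, no non-Gaussian replacement keeps the tail bound of [1] and admits all shrinkage factors.

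## 4. Consequences for $q$-ED Bayesian Optimization

An *environment* is a random objective $f$ together with any mechanism for answering queries. The mechanism may be randomized and may depend on the history. A policy chooses $x_t$ as a function of $\mathcal D_{t-1}$. We call the surrogate *exact* at $(t,x)$ if the true conditional law is

$$f(x)\mid\mathcal D_t\sim q\text{-ED}_1(\mu_t(x),\sigma_t^2(x)).$$

The relevant threshold is $q_1=2/3$. Of the shapes tested in [1], $q=1.5$ and $q=1$ lie above it, and $q=0.5$ lies below it.

### 4.1. Above the Threshold

Let $2/3<q<2$, and suppose that the surrogate is exact at $(s,x)$ and $(t,x)$ with $s<t$. Apply Theorem 8 to

$$u=\frac{f(x)-\mu_s(x)}{\sigma_s(x)},\qquad\mathcal G=\sigma(\mathcal D_t).$$

It follows that the two predictives coincide almost surely, so the intervening data taught us nothing about $f(x)$. The same holds if the kernel is refitted, the mean is replaced by a robust estimate, or a new shape in $(0,2]$ is chosen at time $t$, provided $\mathrm E[\sigma_s(x)/\sigma_t(x)]<\infty$.

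The obstruction also has a quantitative form. Let $\mathrm{EI}_t(x;y)=\mathrm E_Z(\mu_t(x)+\sigma_t(x)Z-y)_+$ be $q$-EI with incumbent $y$. Let $\Delta_t(x)$ be the Kolmogorov distance between the predictive and the true conditional law of $f(x)$.

**Theorem 12 (Sure loss and calibration gap).** *Fix $2/3<q<2$ and $0<c_0\le c_1<1$. There are $\eta>0$ and finitely many real pairs $(w_j,\tau_j)$, depending only on $(q,c_0,c_1)$, with the following property. Let $s<t$ and $\ell_j=\mu_s(x)+\tau_j\sigma_s(x)$. For all data with $\sigma_t(x)/\sigma_s(x)\in[c_0,c_1]$,*

$$\sum_jw_j\,\mathrm{EI}_t(x;\ell_j)\le\sum_jw_j\,\mathrm{EI}_s(x;\ell_j)-\eta\,\sigma_s(x). \tag{12}$$

*If the scale ratio lies in $[c_0,c_1]$ almost surely, then in every environment*

$$\mathrm E\Delta_s(x)+\mathrm E\Delta_t(x)\ge\eta. \tag{13}$$

*Proof.* We use the separation argument behind de Finetti's Dutch books. Let $\mathcal C$ consist of the measures $\int\mathrm{Law}(m+cZ)\,\Pi(dm,dc)$, where $\Pi$ is a subprobability measure on $\mathbb R\times[c_0,c_1]$. If $h$ is continuous and vanishes at infinity, the same is true of $(m,c)\mapsto\mathrm Eh(m+cZ)$. Hence $\mathcal C$ is convex and weak-$*$ compact.

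By Theorem 8, $\mathcal C$ does not contain the law of $Z$. The Hahn–Banach theorem gives such a function $h$ and an $\eta>0$ with

$$\mathrm Eh(m+cZ)\le\mathrm Eh(Z)-\eta\qquad(m\in\mathbb R,\ c\in[c_0,c_1]). \tag{14}$$

By uniform approximation and rescaling, with a change of $\eta$, we may take $h$ to be compactly supported and piecewise linear, with total variation one. Write $h(z)=\sum_jw_j(z-\tau_j)_+$. Then (12) is (14) with $m=(\mu_t(x)-\mu_s(x))/\sigma_s(x)$ and $c=\sigma_t(x)/\sigma_s(x)$.

For $i\in\{s,t\}$, the predictive expectation of $h(u)$ is within $\Delta_i(x)$ of $\mathrm E[h(u)\mid\mathcal D_i]$. These two conditional expectations have the same mean, so (14) gives (13). ∎

The constant $\eta$ comes from compactness, and we do not estimate it. Inequality (13) also rules out exactness at both times for every shape whose Kolmogorov distance from $Z$ is below $\eta/2$. Slightly smoothing the pole therefore does not help.

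### 4.2. At and Below the Threshold

For $q\le2/3$, each marginal can be updated. The GP mean, however, moves all marginals by multiples of a single innovation, and this restricts the kernel.

**Theorem 13 (When the surrogate can be exact).** *Let $0<q<2$. An environment making the surrogate exact for all $t\ge0$, all $x$ and all policies exists if and only if $q\le2/3$ and $k$ takes only the values $0$ and $\pm1$.*

*Proof.* For necessity, query $x$ first. Since $\sigma_1(x)<1$, Theorem 10 gives $q\le2/3$. Put $\lambda=(1+\sigma_\varepsilon^2)^{-1}$, and let $\rho=k(x,x')\ne0$. Exactness at $(0,x')$ and $(1,x')$ gives

$$Z\overset d=\rho\lambda y_1+\sqrt{1-\rho^2\lambda}\,Z,$$

with independent summands. In particular, $y_1$ has all moments. Taking fourth cumulants,

$$\mathrm{cum}_4(\lambda y_1)=\mathrm{cum}_4(Z)\,\bigl(2\lambda/\rho^2-\lambda^2\bigr).$$

The left side does not depend on $x'$, and $\mathrm{cum}_4(Z)=3\kappa^4\operatorname{Var}V>0$. Comparing with $x'=x$ gives $\rho^2=1$.

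For sufficiency, the relation $|k(x,x')|=1$ splits $\mathcal X$ into mutually uncorrelated classes. Each class is a single point up to sign, and we treat the classes independently.

Put $c_j^2=\sigma_\varepsilon^2/(\sigma_\varepsilon^2+j)$. By Theorem 10, there are independent variables $\xi_j$ with $c_{j-1}Z\overset d=\xi_j+c_jZ$. They are centered and have summable variances. At a representative $x$ of the class, set $f(x)=\sum_{j\ge1}\xi_j$ and $m_j=\sum_{i\le j}\xi_i$. Iterating the decomposition gives $f(x)-m_j\overset d=c_jZ$, independently of $\xi_1,\dots,\xi_j$.

Answer the $j$th query to the class with

$$y^{(j)}=m_{j-1}+(\sigma_\varepsilon^2+j)\,\xi_j.$$

At another member $x'$ of the class, multiply both the objective and the answer by $k(x,x')$. After $j$ answers, the GP mean at $x$ is $(\sigma_\varepsilon^2+j)^{-1}\sum_{i\le j}y^{(i)}=m_j$, and its scale is $c_j$. Any policy reveals only initial segments of these independent sequences. The unrevealed increments keep their laws, so the surrogate is exact. ∎

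**Remark 3 (Exactness requires impulsive data).** Query one point repeatedly in any exact environment. Apply (10) conditionally on the past. The $j$th answer then equals the current predictive mean with probability

$$\Bigl(1-\frac1{\sigma_\varepsilon^2+j}\Bigr)^{q/4}.$$

By Lévy's extension of the Borel–Cantelli lemma, almost surely only $(q/4+o(1))\log T$ of the first $T$ answers differ from the prediction. The mean moves only at these rare impulses.

## 5. Conclusion

We determined when a $q$-ED prior can have a $q$-ED posterior. The threshold is $2n/(n+2)$ for data-dependent scales with finite expected inverse volume, and $\min\{1,2n/(n+2)\}$ for prescribed scales. Both equal $2/3$ for the univariate BO predictive, so the recommended shape $q=1.5$ cannot remain an exact posterior as data accumulate. This does not contradict the experiments in [1], or its regret theorem, which assumes only a tail inequality. It shows that $q$-EI at such shapes should be read as a score rather than as a posterior expected gain. The size of the best constant in (13) remains open.

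## References

[1] R. C. Suwandi, Z. Lin, F. Yin, and A. M. Zoubir, "Robust Bayesian optimization with Q-exponential surrogates," arXiv:2609.32775, 2026.

[2] S. Li, M. O'Connor, and S. Lan, "Bayesian learning via Q-exponential process," *NeurIPS*, 2023.

[3] A. Shah, A. G. Wilson, and Z. Ghahramani, "Student-t processes as alternatives to Gaussian processes," *AISTATS*, 2014.

[4] E. Fong, C. Holmes, and S. G. Walker, "Martingale posterior distributions," *J. R. Stat. Soc. B*, vol. 85, 2023.

[5] K. McAlinn and K. Takanashi, "When is generalized Bayes Bayesian? A decision-theoretic characterization of loss-based updating," arXiv:2602.01573, 2026.

[6] J. Reason, V. Shirvaikar, M. van der Wilk, and C. Holmes, "Measuring coherence in predictive models," arXiv:2611.20325, 2026.

[7] K. Sato, *Lévy Processes and Infinitely Divisible Distributions*, Cambridge University Press, 1999.

[8] A. Dytso, R. Bustin, H. V. Poor, and S. Shamai, "Analytical properties of generalized Gaussian distributions," *J. Stat. Distrib. Appl.*, vol. 5, art. 6, 2018.

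[9] L. Bondesson, *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*, Springer, 1992.

[10] P. Bosch and T. Simon, "A proof of Bondesson's conjecture on stable densities," *Ark. Mat.*, vol. 54, 2016.

[11] R. A. C. Ferreira and T. Simon, "On the log-concavity of the Wright function," *Constr. Approx.*, 2024.

[12] R. L. Schilling, R. Song, and Z. Vondraček, *Bernstein Functions*, 2nd ed., De Gruyter, 2012.

[13] E. M. Wright, "The asymptotic expansion of the generalized hypergeometric function," *Proc. London Math. Soc.*, vol. 46, pp. 389–408, 1940.

[14] R. B. Paris, "Some remarks on the theorems of Wright and Braaksma on the Wright function ${}_p\Psi_q(z)$," arXiv:1708.04824, 2017.

[15] L. F. James, B. Roynette, and M. Yor, "Generalized gamma convolutions, Dirichlet means, Thorin measures, with explicit examples," *Probab. Surv.*, vol. 5, 2008.

[16] J. Sethuraman, "A constructive definition of Dirichlet priors," *Statist. Sinica*, vol. 4, 1994.

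[17] E. Lukacs, *Characteristic Functions*, 2nd ed., Griffin, 1970.
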